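# The Price of Stratification under Interventions: A Strict Succinctness Hierarchy for Abductive Logic Programs with Hidden Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rückschloß and Weitkämper justify stratified abductive logic programs as causal models by showing that they satisfy causal irrelevance. This paper asks what is lost by using only such programs, or programs close to them. Distance from stratification is measured by the *defect*, the least number of atoms meeting all cycles through negation. Programs may contain hidden atoms, and are equivalent if they agree on the visible atoms under all interventions on these atoms. For every $k\ge1$, we construct programs of defect $k$ and growing size $N$ that satisfy causal irrelevance and have a stratified equivalent, although every equivalent of defect below $k$ has size $2^{N^{\Omega(1)}}$. For a second family, every equivalent of polynomial size has defect at least $N/\mathrm{polylog}\,N$. The exponential bound also holds against programs without odd cycles, the largest class for which causal irrelevance follows from the signed dependence graph alone. All bounds are unconditional. The gap to stratified programs disappears if there are no interventions, or if the original program has no hidden atoms.

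## 1 Introduction

In Pearl's account [18], a causal model must predict what happens when its variables are set from outside. Rückschloß and Weitkämper [19] carry this requirement over to abductive logic programs. They formalize a principle of *causal irrelevance*, prove that it keeps interventions from acting against the causal direction, and verify it for stratified programs. They leave open which other programs satisfy it.

Unstratified programs arise naturally when a mechanism can run in two directions.

**Example 1.** A pumped-storage plant either generates power ($m$) or pumps ($\neg m$). When it generates, flow in the pipes $x_1,x_2$ builds up pressure $z$, which turns the shaft $y$. The second pipe is connected only while the first is dry. When the plant pumps, the shaft drives the flow:

$$z\leftarrow x_1\qquad z\leftarrow \neg x_1,x_2\qquad y\leftarrow m,z\qquad x_1\leftarrow\neg m,y\qquad x_2\leftarrow \neg m,y$$

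The cycle $x_1\to z\to y\to x_1$ passes through negation, so the program is not stratified. It is nevertheless acyclic for either value of $m$, and therefore satisfies causal irrelevance.

Here the negation is inessential: erasing $\neg x_1$ gives a stratified program with the same predictions. One might hope that inessential negation can always be removed cheaply, at least if new hidden atoms and a few exceptions to stratification are allowed. This work shows that it cannot.

Call the least number of atoms meeting all cycles through negation the *defect* of a program. Say that one program *simulates* another if they agree on a set of visible atoms under all interventions on that set, including joint interventions on many atoms.

Theorem 1 provides programs that are acyclic for either value of a single abducible and can be simulated by stratified programs. Theorem 2 bounds the size of every simulation of small defect from below. For programs of size $N$, it has two consequences:

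- For every $k\geq 1$, lowering the defect from $k$ to $k-1$ can require size $2^{N^{\Omega(1)}}$ (Corollary 1).
- Polynomial size can require defect $N/\mathrm{polylog}\,N$ (Corollary 2). Since the defect never exceeds $N$, this is optimal up to the polylogarithmic factor.

Theorem 3 proves the exponential bound against programs without odd cycles. It thereby covers every criterion for causal irrelevance that inspects only the signed dependence graph. Finally, Theorem 4 shows that the original program must have hidden atoms for such gaps to occur.

## 2 Preliminaries

We recall the setting of [19] and the circuit lower bound that we use.

### 2.1 Abductive Logic Programs and Interventions

A **clause** $h\leftarrow b_1,\dots,b_r$ has an atom as its head and a set of literals as its body. A **logic program** is a finite set of clauses. A structure $\omega$ is identified with its set of true atoms. A nonempty set $I\subseteq\omega$ is **unfounded** if every clause with head in $I$ has a body literal that is false in $\omega$ or belongs to $I$. A **stable model** satisfies all clauses and has no unfounded subset.

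The **dependence graph** has a positive edge $p\to h$ if $p$ occurs in the body of a clause for $h$, and a negative edge if $\neg p$ does. A program is **acyclic** if this graph has no cycle, and **stratified** if no cycle contains a negative edge. A cycle is **odd** if it has an odd number of negative edges. *Component* always means strongly connected component.

To **evaluate** a set of atoms $F$ at a structure, delete every clause with a false body literal over $F$ and erase the remaining body literals over $F$. We use three standard facts.

- **Uniqueness** [9]. A stratified program has exactly one stable model. For a program without negation, this is its least model.
- **Splitting** [15]. Let $U$ be closed under predecessors. Then $\omega$ is stable if and only if $\omega\cap U$ is stable for the clauses with heads in $U$, and $\omega\setminus U$ is stable for the other clauses after evaluating $U$ at $\omega$.
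- **Freezing.** A stable model $\omega$ remains stable when any set of atoms is evaluated at $\omega$. Indeed, $\omega$ satisfies the new clauses, and a set unfounded for the new program is unfounded for the old one.

An **abductive logic program** $\mathcal P=(\mathbf P,\mathfrak A)$ consists of a logic program and a set of **abducibles**, which head no clause. The other atoms are **internal**. As in the treatment of interventions in [19], there are no integrity constraints. The **size** $|\mathcal P|$ is the number of atoms plus the number of literal occurrences, including heads.

An **intervention** $\mathbf i$ assigns truth values to some internal atoms. The program $\mathbf P_{\mathbf i}$ drops their clauses and contains those assigned true as facts. A **scenario on $V$** consists of a set $\epsilon\subseteq\mathfrak A$ and an intervention $\mathbf i$ on a subset of $V$. Its stable models are those of $\mathbf P_{\mathbf i}\cup\epsilon$.

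### 2.2 Causal Irrelevance

For a set $S$ of atoms, let $\mathfrak P^{>S}$ be the set of its descendants outside $S$, and let $\mathbf P^{>S}$ consist of the clauses with heads in $\mathfrak P^{>S}$.

**Definition 1 (Causal Irrelevance [19]).** The program $\mathcal P$ satisfies **causal irrelevance** if $\mathbf P\cup\epsilon$ has a stable model for every $\epsilon\subseteq\mathfrak A$, and $\mathbf P^{>S}\cup\omega$ has one for every $S$ and every set $\omega$ of atoms outside $\mathfrak P^{>S}$.

### 2.3 Monotone Circuits

Circuits have binary AND and OR gates, NOT gates, and constants. Their size is their number of gates. A circuit is **monotone** if it has no NOT gate. For a monotone Boolean function $f$, let $\mathrm{mon}(f)$ be the least size of a monotone circuit computing it.

The function $\mathrm{Match}_\ell$ has $\ell^2$ inputs and decides whether a subgraph of $K_{\ell,\ell}$ has a perfect matching. It has circuits of polynomial size, whereas Cavalar et al. [4, Theorem 1] prove

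$$\mathrm{mon}(\mathrm{Match}_\ell)\ \ge\ 2^{\ell^{1/3-o(1)}}.\tag{1}$$

## 3 Problem Statement

A causal model need only be correct about the variables that can be observed and manipulated.

**Definition 2 (Simulation and Defect).** Let $\mathcal P$ and $\mathcal Q$ have the same abducibles, and let $V$ be a set of atoms internal to both, called **visible**. The other internal atoms are **hidden**. Then $\mathcal Q$ **simulates** $\mathcal P$ on $V$ if, in every scenario on $V$, the stable models of the two programs have the same set of restrictions to $V$.

The **defect** $\mathrm{def}(\mathcal Q)$ is the least size of a set of atoms meeting every cycle that contains a negative edge.

Stratified programs are those of defect zero. In the terminology of Fichte and Szeider [7], the defect is the size of a smallest deletion backdoor to the stratified programs.

Suppose that $\mathcal P$ satisfies causal irrelevance and that some stratified program simulates it, so that expressiveness is no obstacle. How far from stratified must a *small* simulation be? The simulating program may use any hidden atoms and need not itself satisfy causal irrelevance.

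## 4 Main Result

Fix integers $k\ge1$ and $q\ge2$, and a nonconstant monotone function $f:\{0,1\}^n\to\{0,1\}$ with a circuit of size at most $c$, where $c\ge n$. Put

$$\theta:=1/q,\qquad W:=q^{19}.$$

Our program evaluates $f$ a total of $k$ times, and each result helps to locate the next input. A small simulation will have to guess these results, using one unit of defect for each. To prevent it from working on several inputs at once, we make each location depend on several earlier stages. The pattern of dependencies is a variant of the graphs of Erdős, Graham and Szemerédi [5]; see also [2,16].

**Lemma 1.** There is a directed graph $D$ on $\{0,\dots,k\}$ with $O(k\log^2(2k))$ edges, all increasing and including every $(t,t+1)$, with the following property. Let $\sigma_0,\dots,\sigma_k$ be any ordering of its vertices, and let $J$ be the set of vertices listed before one of their predecessors. Then $\sigma_j\ne\sigma_{j-1}+1$ for at most $18|J|$ indices $j\ge1$.

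*Proof.* Split each interval of $r\ge2$ vertices into a left part of $\lceil r/2\rceil$ vertices and a right part of $\lfloor r/2\rfloor$ vertices. We require:

$(*)$ Every set containing at least a third of the left part has an edge to every set containing at least a third of the right part.

Include each edge $(t,u)$, $t<u$, independently with probability $\min\{1,\lambda/(u-t)\}$, where $\lambda=50\ln(4k+4)$. Two sets as in $(*)$ span at least $r^2/50$ pairs. Hence a given interval violates $(*)$ with probability at most $2^re^{-\lambda r/50}\le(2k+2)^{-2}$, and some interval does with probability at most $1/8$. The expected number of edges is $O(k\log^2(2k))$. By Markov's inequality, a graph with $(*)$ and the stated number of edges exists.

Fix an ordering. Call a vertex *bad* if it lies in an interval where $J$ has density at least $1/3$, and *good* otherwise. A minimal family of such intervals covering the bad vertices covers no vertex more than twice. So there are at most $6|J|$ bad vertices.

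We claim that the good vertices are listed in increasing order. Suppose that $v<w$ are good and $w$ is listed first. Let $L$ consist of $v$ and all vertices listed after it, and let $A$ consist of the remaining vertices outside $J$. Then $w\in A$, and no edge leads from $L$ to $A$.

In every interval starting at $v$, the set $A$ has density below $1/3$. This holds for $\{v\}$. For a longer interval, both $A$ and $J$ have density below $1/3$ in the left part, by induction and because $v$ is good. So $L$ has density above $1/3$ there, and $(*)$ forces $A$ to have density below $1/3$ in the right part as well.

Symmetrically, $L$ has density below $1/3$ in every interval ending at $w$. Thus $A$, $L$ and $J$ all have density below $1/3$ in $[v,w]$, although they cover it. This proves the claim.

Consequently, if $\sigma_j\ne\sigma_{j-1}+1$, then one of $\sigma_{j-1}$, $\sigma_j$ and $\sigma_{j-1}+1$ is a bad vertex. Each bad vertex accounts for at most three indices. $\square$

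**Definition 3 (The Program $\mathcal P(f,k,q)$).** The vertices of $D$ are called **stages**. The **fields** of stage $t$ are

- the indices $1,\dots,n$,
- two symbols $\mathsf{on}$ and $\mathsf{skip}$, and
- the pairs $(u,v)$ with $(t,u)\in D$ and $v\in\mathbb Z_W$.

For each **address** $a\in\mathbb Z_W$, the **cell** $(t,a)$ consists of one atom $\mathit{cell}(t,a,j)$ for each field $j$. There are also as many **port** atoms as cell atoms. The visible set $V$ consists of the cell atoms and the ports. The abducibles are $m$, the atoms $\mathit{addr}(0,a)$, and the switch settings introduced below.

*Reading.* For all $t,a,j$, include

$$\mathit{cell}(t,a,j)\leftarrow m,\mathit{addr}(t,a)\qquad\qquad \mathit{read}(t,j)\leftarrow \mathit{cell}(t,a,j).$$

*Computing.* For each $t<k$, include a copy of the circuit for $f$ with inputs $\mathit{read}(t,1),\dots,\mathit{read}(t,n)$ and output atom $z_t$. Each gate is an atom defined by one or two clauses.

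*Addressing.* Let $u\ge1$ have predecessors $t_1,\dots,t_e$ in $D$. For $a,v\in\mathbb Z_W$ and $1\le i\le e$, include

$$\mathit{sum}(u,0,0)\leftarrow \mathit{read}(u-1,\mathsf{skip})\qquad\qquad \mathit{sum}(u,0,1)\leftarrow z_{u-1}$$

$$\mathit{sum}(u,i,a+v)\leftarrow \mathit{sum}(u,i-1,a),\mathit{read}(t_i,(u,v))\qquad\qquad \mathit{addr}(u,a)\leftarrow \mathit{sum}(u,e,a).$$

*Routing.* A Beneš network [3] realizes every permutation of $K$ wires with $O(K\log K)$ switches, after padding $K$ to a power of two. A switch with inputs $p_1,p_2$, outputs $p_1',p_2'$ and its own abducible $s$ has the clauses $p_i'\leftarrow p_i,s$ and $p_i'\leftarrow p_{3-i},\neg s$. Include two such networks.

The first has the cell atoms as inputs and an output $\mathit{out}(h)$ for each port $h$. The second has the ports as inputs and an output $\mathit{back}(p)$ for each cell atom $p$. Add

$$h\leftarrow m,\mathit{out}(h)\qquad\qquad p\leftarrow\neg m,\mathit{back}(p).$$

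As in Example 1, the abducible $m$ selects the causal direction. From now on, simulation of this program refers to the set $V$ above.

**Theorem 1.** The program $\mathcal P=\mathcal P(f,k,q)$ has size $O(q^{38}kc\log^3(qkc))$ and defect at most $k$. Moreover:

1. It is acyclic after evaluating $m$ either way. It satisfies causal irrelevance and has exactly one stable model in every scenario, even under interventions on hidden atoms.
2. A stratified program of size $|\mathcal P|+O(k\cdot\mathrm{mon}(f))$ simulates it.
3. An acyclic program of size $O(|\mathcal P|)$ agrees with it on $V$ in all scenarios without intervention.

*Proof.* There are $O(W^2kc\log^2(2k))$ cell atoms. The same bound covers the clauses for reading, computing and addressing. Routing adds a logarithmic factor.

Edges leaving abducibles lie on no cycle. Every other negative edge ends at a gate atom of some stage $t$, and a cycle through that atom must leave the circuit through $z_t$. So $\{z_0,\dots,z_{k-1}\}$ meets all cycles through negation.

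If $m$ is true, the clauses $p\leftarrow\neg m,\mathit{back}(p)$ disappear. The atoms can then be ordered stage by stage, followed by the first network, the ports and the second network. If $m$ is false, the ports have no clauses and the cell atoms depend only on the second network. Both programs are acyclic, and remain so when clauses are deleted and facts are added. Splitting off $m$ and applying uniqueness proves (1).

For (2), replace each circuit by a smallest monotone circuit for $f$. The result is again acyclic for either value of $m$, and each $z_t$ is the same function of the read atoms. Only abducibles are now negated.

For (3), take two copies of the program with renamed internal atoms $p'$ and $p''$, and evaluate $m$ as true and false, respectively. Add $p\leftarrow m,p'$ and $p\leftarrow\neg m,p''$ for $p\in V$. $\square$

For the lower bound, we encode inputs by forcing atoms to be *false*. A program without negation cannot distinguish such an atom from one it has not yet derived.

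**Definition 4 (Tests).** A **test** consists of a start address $a_0$, a vector $X_t\in\{0,1\}^n$ for each stage, and an offset $o_{tu}\in\mathbb Z_W$ for each edge of $D$. Define the addresses and **contents**

$$a_u:=f(X_{u-1})+\sum_{(t,u)\in D}o_{tu}\pmod W\qquad(u\ge1),$$

$$\kappa_t:=\{\mathsf{on}\}\cup\{j:X_t[j]=1\}\cup\{\mathsf{skip}:f(X_t)=0\}\cup\{(u,o_{tu}):(t,u)\in D\}.$$

The cells $(t,a_t)$ are **active**. The scenario of the test has $\epsilon=\{m,\mathit{addr}(0,a_0)\}$ and forces $\mathit{cell}(t,a_t,j)$ to be false whenever $j\notin\kappa_t$. These atoms are **blocked**. No other atom is intervened on.

For a set $S$ of stages, put

$$M_S:=\{\mathit{cell}(t,a_t,j):t\in S,\ j\in\kappa_t\},\qquad M:=M_{\{0,\dots,k\}}.$$

By induction on $t$, the program $\mathcal P$ derives $\mathit{addr}(t,a)$ exactly for $a=a_t$, and $\mathit{read}(t,j)$ exactly for $j\in\kappa_t$. So its true cell atoms are $M$.

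**Definition 5 (Generation).** Let $\Phi$ be a monotone map on sets of cell atoms. It has **complexity at most $R$** if, for every cell, a monotone circuit of size at most $R$ decides from $Z$ whether $\Phi(Z)$ meets that cell. It **generates** a test if

- (a) $\Phi(M)$ meets no inactive cell, and
- (b) $\Phi(Z)$ meets $M\setminus Z$ for every $Z\subsetneq M$.

The next lemma extracts such maps from any simulation of small defect.

**Lemma 2.** Let $\mathcal Q$ simulate $\mathcal P(f,k,q)$, and let $B$ be a set of $\delta\le k$ atoms meeting all cycles of $\mathcal Q$ through negation. There is a set $E$ of at most $2\delta$ cell atoms with the following property.

For each start address there are monotone maps $\Phi_\gamma$, $\gamma\subseteq B\cup E$, of complexity at most $2|\mathcal Q|^2$. If $\omega$ is a stable model of $\mathcal Q$ in a test with that start address, then $\Phi_{\omega\cap(B\cup E)}$ generates the test.

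*Proof.* Remove all edges leaving $B$ from the dependence graph of $\mathcal Q$, and order the components of the resulting graph $G$ topologically. No component contains a negative edge. Since there are more than $2k$ ports, some component $C$ has at least $\delta+1$ ports in or before it and at least $\delta+1$ ports in or after it. Let $E$ be the set of cell atoms outside $C$.

*The size of $E$.* Suppose a set $T$ of $\delta+1$ cell atoms lies before $C$. Choose a set $S$ of $\delta+1$ ports in or after $C$. Make $m$ false and route $S$ onto $T$. The $2^{\delta+1}$ assignments to $S$ then produce $2^{\delta+1}$ different outcomes on $T$.

By freezing, a stable model $\omega$ of $\mathcal Q$ in one of these scenarios is the stable model of the stratified program obtained by evaluating $B$ at $\omega$. No path in $G$ leads from $S$ to $T$. Splitting and uniqueness therefore show that $\omega\cap B$ determines $\omega\cap T$. This allows only $2^\delta$ outcomes, a contradiction.

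Likewise, at most $\delta$ cell atoms lie after $C$. Otherwise, make $m$ true and route $\delta+1$ of them onto ports in or before $C$. Hence $|E|\le2\delta$.

*The maps.* Fix the start address, and with it $\epsilon$. Add $\epsilon$ to $\mathcal Q$ as facts and evaluate $B\cup E$ at $\gamma$. Let $U$ be the set of atoms before $C$ that are not in $E$. In the evaluated program, both $U$ and $U\cup C$ are closed under predecessors, and the clauses for $U$ have a unique stable model. Evaluate $U$ at that model and keep the clauses with heads in $C$. They form a program $H_\gamma$ over $C$ without negation.

For a set $Z$ of cell atoms, let $\Lambda(Z)$ be the least model of the facts $Z\cap C$ together with those clauses of $H_\gamma$ whose heads are not cell atoms. Let $\Phi_\gamma(Z)$ consist of $\gamma\cap E$ and all cell atoms that head a clause of $H_\gamma$ with body contained in $\Lambda(Z)$.

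The set $\Lambda(Z)$ is reached in at most $|\mathcal Q|$ rounds of applying clauses, each costing at most $|\mathcal Q|$ monotone gates. One more round decides whether a given cell is met. This proves the complexity bound.

*Generation.* Let $\omega$ be a stable model in a test, and put $\gamma=\omega\cap(B\cup E)$. The cell atoms of $\omega$ are $M$. The set $U$ contains no cell atom, so the intervention leaves its clauses unchanged. By freezing and splitting, $\omega\cap C$ is the least model of the clauses of $H_\gamma$ with unblocked heads. In particular, $\Lambda(M)\subseteq\omega$.

Every unblocked atom of $\Phi_\gamma(M)$ therefore lies in $M$. Atoms of inactive cells are unblocked and lie outside $M$, which gives (a).

Suppose (b) fails for $Z\subsetneq M$. Then $M\setminus Z\subseteq C$, since $M\cap E\subseteq\Phi_\gamma(Z)$. Every unblocked atom of $\Phi_\gamma(Z)$ lies in $M$ by monotonicity, and hence in $Z$. So $\Lambda(Z)$ satisfies all clauses of $H_\gamma$ with unblocked heads and must contain $\omega\cap C$. But its only cell atoms are $Z\cap C$, a contradiction. $\square$

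We next choose inputs on which small monotone circuits can do little better than guess. The argument adapts the minimax proof of the hard-core lemma, credited to Nisan in [10].

**Lemma 3.** If $\mathrm{mon}(f)>nq^2R+2n^2q^4$, there is a distribution $\mu$ on $\{0,1\}^n$ such that every monotone circuit $h$ of size at most $R$ satisfies $\Pr_{X\sim\mu}[h(X)=f(X)]\le\frac12+\theta$.

*Proof.* Consider the finite zero-sum game in which one player picks $h$, the other picks $(x,y)\in f^{-1}(1)\times f^{-1}(0)$, and the first receives $h(x)-h(y)$. If its value is at most $2\theta$, draw $(x,y)$ from an optimal strategy and output $x$ or $y$ with equal probability. This is the required distribution.

Otherwise, there are a distribution on circuits and a number $\tau$ such that $\mathbb E\,h(x)>\tau+\theta$ on $f^{-1}(1)$ and $\mathbb E\,h(y)<\tau-\theta$ on $f^{-1}(0)$. Sample $r=nq^2$ circuits and accept if their average exceeds $\tau$. By Hoeffding's inequality, each input is misclassified with probability at most $e^{-2n}<2^{-n}$. So some sample computes $f$. A threshold of $r$ bits needs at most $2r^2$ monotone gates, giving $\mathrm{mon}(f)\le rR+2r^2$, a contradiction. $\square$

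A **random test** has a fixed start address, vectors $X_t\sim\mu$ and uniform offsets, all independent.

**Lemma 4.** Let $\mu$ be as in Lemma 3. A monotone map $\Phi$ of complexity at most $R$ generates a random test with probability at most $(1+\theta)(\frac12+3\theta)^k$.

*Proof.* We reveal the test in steps $j=0,\dots,k$. Let $S_j=\{\sigma_0,\dots,\sigma_{j-1}\}$ be the set of stages already visited. Let $\sigma_j$ be the least unvisited stage in which $\Phi(M_{S_j})$ meets a cell. If there is none, take the least unvisited stage. Reveal first the address $a_{\sigma_j}$ and then the content $\kappa_{\sigma_j}$.

Step $j$ *succeeds* if $\Phi(M_{S_j})$ meets the active cell of stage $\sigma_j$ and no other cell of that stage. If $\Phi$ generates the test, every step succeeds. Indeed, $M_{S_j}\subsetneq M$ because contents are nonempty. So (b) supplies an unvisited active cell, while (a) and monotonicity exclude inactive cells.

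Each step has one of three types:

- It is a *jump* if $\sigma_j$ has a predecessor in $D$ outside $S_j$.
- It is *sequential* if it is not a jump, $j\ge1$, and $\sigma_j=\sigma_{j-1}+1$.
- It is *irregular* otherwise.

Let $\mathcal H_j$ be the history up to and including the address revealed in step $j$, and let $\mathcal H_{-1}$ be empty. It determines the type and success of steps $0,\dots,j$. Each choice of stage depends only on earlier revelations. So conditioning on a history just fixes the values of the addresses and contents occurring in it.

*Given $\mathcal H_{j-1}$, step $j$ is a successful jump with probability at most $1/W$.* If $j\ge1$, condition also on $\kappa_{\sigma_{j-1}}$. This determines $u=\sigma_j$ and the cells met by $\Phi(M_{S_j})$. Suppose $u$ has an unvisited predecessor $t$. The offset $o_{tu}$ enters only $\kappa_t$ and $a_u$, neither of which has been revealed. Hence $a_u$ is still uniform, and at most one of its values gives success.

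*Given $\mathcal H_{j-1}$, step $j$ is sequential and successful with probability at most $\frac12+\theta$.* Put $t=\sigma_{j-1}$. We may assume that $t+1$ is an unvisited stage. The vector $X_t$ enters only $\kappa_t$ and $a_{t+1}$, neither of which occurs in $\mathcal H_{j-1}$. Fix all other vectors and all offsets consistently with the history. Then $X_t$ still has distribution $\mu$, and $a_{t+1}=\alpha+f(X_t)$ for a constant $\alpha$.

The set $M_{S_j}$ now varies only in the fields $1,\dots,n$ and $\mathsf{skip}$ of the cell $(t,a_t)$. Whether $\Phi(M_{S_j})$ meets the cell $(t+1,\alpha+1)$ is therefore given by $h(X_t,1-f(X_t))$ for a fixed monotone circuit $h$ of size at most $R$. A successful sequential step requires

$$h(X_t,1-f(X_t))=f(X_t).$$

This implies $h(X_t,0)=f(X_t)$: directly if $f(X_t)=1$, and by monotonicity if $f(X_t)=0$. Lemma 3 gives the claimed bound.

Now fix a sequence of types with $x$ jumps, $y$ sequential steps, and $z$ irregular steps other than step $0$. By Lemma 1, it can occur only if $z\le18x$. In that case, the probability that it occurs and all steps succeed is at most

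$$W^{-x}\left(\tfrac12+\theta\right)^y=\theta^{19x}\left(\tfrac12+\theta\right)^y\le\theta^{x+z}\left(\tfrac12+\theta\right)^y.$$

Sum the right-hand side over all sequences of types. Step $0$ contributes a factor $1+\theta$, and each later step contributes $\theta+(\frac12+\theta)+\theta$. $\square$

Combining Lemmas 2–4 gives the main lower bound.

**Theorem 2 (Defect versus Size).** If $\mathcal Q$ simulates $\mathcal P(f,k,q)$ and $\mathrm{def}(\mathcal Q)\le k-15k/q-\frac12$, then

$$\mathrm{mon}(f)\ \le\ 2nq^2|\mathcal Q|^2+2n^2q^4.$$

*Proof.* Suppose not, and take $\mu$ from Lemma 3 with $R=2|\mathcal Q|^2$. Apply Lemma 2 with $\delta=\mathrm{def}(\mathcal Q)$. Choose $a_0$ so that the cell $(0,a_0)$ has the fewest atoms of $E$ among the cells of stage $0$.

All later addresses of a random test are uniform, so $\mathbb E\,|M\cap E|\le|E|/W\le2k/W$. With probability at least $3/4$, we thus have $|M\cap E|\le8k/W$. Since $\mathcal Q$ has a stable model in every test, each such test is generated by some $\Phi_\gamma$ with $|\gamma\cap E|\le8k/W$. The number of these $\gamma$ is at most

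$$2^\delta\sum_{A\subseteq E}\theta^{|A|-8k/W}\ \le\ 2^\delta(1+\theta)^{2k}\,q^{8k/W}\ \le\ 2^\delta e^{3\theta k},$$

where the last step uses $8\ln q\le q^{18}$. Lemma 4 and a union bound yield

$$\tfrac34\ \le\ 2^\delta e^{3\theta k}(1+\theta)\,2^{-k}(1+6\theta)^k\ \le\ 2^{\delta-k}e^{10\theta k}.$$

As $10\log_2e<15$ and $\log_2(4/3)<\frac12$, this gives $\delta>k-15k/q-\frac12$, a contradiction. $\square$

All programs in the next two corollaries have the properties in Theorem 1. In particular, they satisfy causal irrelevance and have stratified simulations.

**Corollary 1 (Strict Hierarchy).** For all sufficiently large $\ell$ and every $1\le k\le\ell$, there is a program of size $\ell^{O(1)}$ and defect $k$ whose simulations of defect below $k$ all have size at least $2^{\ell^{1/4}}$.

*Proof.* Take $\mathcal P(\mathrm{Match}_\ell,k,30k)$. The threshold in Theorem 2 is $k-1$, and (1) gives the size bound. The program simulates itself and has polynomial size, so its defect is exactly $k$. $\square$

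For these programs, Theorems 1 and 2 show that the least size of a simulation is polynomially related to $\mathrm{mon}(\mathrm{Match}_\ell)$ at *every* defect bound from $0$ to $k-1$. Allowing $k-1$ exceptions to stratification is only polynomially better than allowing none.

**Corollary 2 (Almost Linear Defect).** There are a constant $C$ and programs of arbitrarily large size $N$ whose simulations of defect at most $N/(\log N)^C$ all have size at least $N^{\log N}$. For every fixed $\eta>0$, there are also programs of arbitrarily large size $N$ whose simulations of defect at most $N^{1-\eta}$ all have size $2^{N^{\Omega(1)}}$.

*Proof.* Take $\mathcal P(\mathrm{Match}_\ell,k,30)$, whose size satisfies $k\le N\le k\,\ell^{O(1)}\log^3(2k)$. By Theorem 2 and (1), every simulation of defect below $k/2$ has size at least $2^{\ell^{1/3-o(1)}}$. For the first claim choose $k=2^{\lceil\ell^{1/8}\rceil}$. For the second choose $k=\ell^A$, with an integer $A$ sufficiently large in terms of $\eta$. $\square$

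Stratification can also be relaxed by permitting any number of cycles through negation, provided none is odd. Such programs have stable models [6,17]. They therefore satisfy causal irrelevance, since deleting clauses and adding facts creates no odd cycle.

No criterion based only on the signed dependence graph can admit more programs, as is essentially observed in [17]. Given a simple odd cycle, write a clause $p_{i+1}\leftarrow l_i$ for each of its edges, where $l_i$ is $p_i$ or $\neg p_i$ according to the sign. Realize each further edge into $p_{i+1}$ by a redundant clause $p_{i+1}\leftarrow l_i,l$, and the remaining edges arbitrarily. A stable model would satisfy every equivalence $p_{i+1}\leftrightarrow l_i$, which is impossible.

**Theorem 3 (Programs without Odd Cycles).** If $\mathcal Q$ has no odd cycle and simulates $\mathcal P(f,k,q)$, then $\mathrm{mon}(f)\le2|\mathcal Q|^3$. In particular, the size bound of Corollary 1 holds for such simulations, whatever their defect.

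*Proof.* Within a component, all walks between two given atoms have the same parity of negative edges. So each component splits into parts $C^+$ and $C^-$, with positive edges inside the parts and negative edges between them. Fix these partitions so that $y:=\mathit{cell}(1,1,\mathsf{on})$ lies in the positive part of its component.

For each scenario, construct a stable model component by component. After evaluating earlier components, let $\Gamma^+(Y)$ be the least model of the clauses for $C^+$ with $C^-$ evaluated at $Y$. Define $\Gamma^-$ symmetrically. Both maps reverse inclusion, so $\Gamma^+\circ\Gamma^-$ has a least fixed point $Z$. The set $Z\cup\Gamma^-(Z)$ is the least model of its Gelfond–Lifschitz reduct [9], and hence stable for the component. Splitting combines these choices into a stable model.

For fixed abducibles, the value of an atom in this model depends only on the interventions at itself and its ancestors. By routing, every cell atom can influence every port, and conversely. Hence $V$ lies in a single component $C$.

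Take $\epsilon=\{m\}$. Force $\mathit{cell}(0,0,(1,0))$ to be true and $\mathit{cell}(0,0,j)$ to have value $x_j$ for $1\le j\le n$. In $\mathcal P$, the atom $y$ then has value $f(x)$. The components of $\mathcal Q$ before $C$ do not depend on $x$.

Represent atoms of $C^+$ by their truth values and atoms of $C^-$ by the complements of their truth values. By De Morgan's laws, one round of computing $\Gamma^+$ or $\Gamma^-$ then takes at most $|\mathcal Q|$ monotone gates. Each map needs at most $|\mathcal Q|$ rounds, and the fixed point needs at most $|\mathcal Q|$ iterations. We obtain a monotone circuit of size at most $2|\mathcal Q|^3$ with output $f(x)$. Its $j$-th input is $x_j$ if $\mathit{cell}(0,0,j)\in C^+$, and $\neg x_j$ otherwise.

In a variable of the second kind, $f$ is both nondecreasing and nonincreasing. Such variables can be replaced by constants, leaving a monotone circuit for $f$. $\square$

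By Theorem 1(3), these gaps depend on interventions. The last result shows that they also depend on hidden atoms.

**Theorem 4.** Let $\mathcal P$ be any abductive logic program, and let $V$ contain all its internal atoms. If a stratified program simulates $\mathcal P$ on $V$, then so does one of size at most $|\mathcal P|$.

*Proof.* Let $\mathcal Q$ be a stratified simulation. For $p\in V$, let $g_p$ give the value of $p$ when the abducibles and all other visible atoms are fixed. Since $\mathcal P$ has a stable model in each such scenario, $g_p$ is the disjunction of those bodies of its clauses for $p$ that mention neither $p$ nor $\neg p$. Keep only these clauses, and discard any with complementary body literals.

Order the components of $\mathcal Q$ topologically, with abducibles first, and consider a component $C$ of internal atoms. By freezing, splitting and uniqueness, the abducibles and the earlier visible atoms determine the earlier hidden atoms, in the same way in every scenario. Evaluate all earlier atoms. For $Z\subseteq V\cap C$, let $\varphi_p(Z)$ say whether some clause for $p$ has a true body in the least model of $Z$ and the clauses for the hidden atoms of $C$.

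The visible outcome on $C$ is the least $Z$ that agrees with the intervention and has $\varphi_p(Z)=0$ for every non-intervened $p\in(V\cap C)\setminus Z$. In particular, $g_p$ agrees with $\varphi_p$ on sets omitting $p$. Thus $g_p$ ignores later components, is monotone in the atoms of $C$, and may replace $\varphi_p$ in this description.

In the retained clauses for $p$, evaluate atoms of later components as false and erase negative literals over $C$. The first operation preserves $g_p$ because these atoms are irrelevant. So does the second: an assignment satisfying a shortened body satisfies the original body once the erased atoms are set to false, and $g_p$ is monotone in them. The resulting program is stratified, is no larger than $\mathcal P$, and computes the same least set on each component. $\square$

## 5 Conclusion and Related Work

Rückschloß and Weitkämper [19] show that stratification suffices for causal irrelevance, and extend this result to ProbLog in [20]. The present work shows how restrictive that condition is, even for behavior that stratified programs can express. Permitting a defect of $N^{1-\eta}$ does not remove the exponential cost. Neither does passing to the weakest sufficient condition on the signed dependence graph. A criterion that captures these examples succinctly must inspect clause bodies, for instance by evaluating an abducible.

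Fichte and Szeider [7] distinguish deletion backdoors from strong backdoors, whose atoms are evaluated rather than deleted. Both are parameters of a given program. In our examples, $\{m\}$ is a strong backdoor to acyclicity. Corollary 2 shows that an almost linear gap between the two parameters can survive every polynomial-size simulation.

Earlier succinctness bounds for logic programs include those of Lifschitz and Razborov [14] and Shen and Zhao [21], which concern ordinary equivalence without new atoms. Monotone circuit lower bounds were applied to Datalog by Afrati et al. [1] and to query rewriting by Kikot et al. [13]. Their target programs have no negation on derived atoms. Our target programs may use such negation, and Lemma 2 derives monotonicity from their behavior under interventions.

The closest results in circuit complexity concern the number of NOT gates. Sung and Tanaka [22] obtain an exponential gap from removing one. Jukna [11] and Kardeş [12] give monotone functions whose polynomial-size circuits need $\log n-O(\log\log n)$ of them. Such bounds cannot exceed $\lceil\log_2(n+1)\rceil$, by Fischer's theorem [8]. Corollary 2 shows that no analogue of Fischer's theorem holds for the defect under interventions. It does not improve the bounds for ordinary circuits.

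The idea of enforcing sequential evaluation with the graphs of [5] is borrowed from proofs of sequential work [16]. Here, blocked atoms and monotone hardness take the place of the cryptographic hash function.

Several questions remain. The graph $D$ is obtained probabilistically, and the constants are not optimized. Theorems 2 and 3 treat the two relaxations separately, and say nothing in general about programs in which a few atoms meet all odd cycles. Finally, our tests intervene on many atoms at once. It remains to determine how the cost of stratification grows with the number of atoms that may be set simultaneously.
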